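# Minimax Reference Design for Holographic Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference design problem of holographic coherent diffraction imaging is solved asymptotically for specimens of any Sobolev smoothness $s>0$. We determine the smallest worst-case error under Poisson shot noise, over all references adjacent to the specimen and all recovery algorithms, including its leading constant. The block reference attains this error when $s>1$. When $s<1$ it falls short by a power of the dose, whatever algorithm is used, and so does every polygonal aperture with a bounded number of edges. For these rougher specimens we construct chirped references that attain the optimum.

## 1 Introduction

### 1.1 Holographic Coherent Diffraction Imaging

In holographic coherent diffraction imaging (CDI), an unknown specimen $X$ and a known reference $R$ are illuminated together. A far-field detector records the intensity of the scattered wave but not its phase. The resulting inverse problem is

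$$
\textbf{Given}\quad R \text{ and noisy samples of } Y=|\widehat X+\widehat R|^2,\qquad \textbf{Recover}\quad X .
$$

For suitable references this reduces to a linear deconvolution. With a rectangular opening, for example, the specimen is a mixed derivative of the autocorrelation [1, 2]. Uniformly redundant arrays [3], zone plates [4] and nearly arbitrary masks [5] have also served as references.

### 1.2 Reference Design

Barmherzig, Sun, Li, Lane and Candès [6] proposed treating the choice of $R$ as an optimization problem. They expressed the error of their Referenced Deconvolution algorithm through a *reference scaling factor* and compared the pinhole, slit and block references. Of these, they found the block best suited to specimens whose spectra are dominated by low frequencies. Later work combined the block with a pinhole [7]. Simulations in [8] showed that maximum likelihood estimation and structured references can both improve the reconstruction.

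These comparisons involve particular references and particular algorithms, which leaves a basic question open. *How strongly must low frequencies dominate for the block to be the best of all references, and what should replace it otherwise?*

The closest general limits we know are Cramér–Rao bounds for finitely many modes. Brady, Schulz and Wang [9] showed that an unbiased estimate of a coherent field has a mean squared error of at least one photon per mode. They attain this with a strong external reference or with interferometer networks; see also [10]. Minimax rates are known for Poisson phase retrieval with random sampling vectors [11], and near-optimal masks are known for incoherent imaging [12]. None of these results covers a single diffraction pattern with a bounded reference touching the specimen.

### 1.3 Our Contributions

We work with the continuous version of the geometry in [6]. The specimen satisfies $|X|\le1$ and $\int|\xi|^{2s}|\widehat X|^2\le L^2$, so that $s$ measures low-frequency dominance. Let $N$ be the incident dose.

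- For every $s>0$, the smallest worst-case mean squared error, over all references and all algorithms, is asymptotic to
$$
(s+1)\,L^{2/(s+1)}\left(\frac{\pi s}{(s+1)(s+2)\,N}\right)^{s/(s+1)} .
$$
This is Pinsker's bound [13] for observing the complex specimen directly in white noise of variance $1/N$. It is attained by binary masks and linear recovery, with no gap between the specimen and reference windows.

- The block reference attains this value for every $s>1$, and has the optimal rate exactly when $s\ge1$. To reach the constant we modify the usual recovery formula, reducing its variance by a factor of four.

- For $s<1$, the best possible error with the block is $N^{-s/2}$ up to a logarithmic factor. At $s=1/2$, for instance, squared error $\varepsilon$ requires a dose of about $\varepsilon^{-4}$ with the block and $\varepsilon^{-3}$ with an optimal reference.

- For $s>1/2$, a fixed gray-scale grating is asymptotically optimal. For $s<1/2$, no aperture of bounded perimeter has even the optimal rate.

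### 1.4 Paper Organization

Section 2 defines the model, a family of recovery algorithms, and three references. Section 3 analyzes their errors and proves the optimality statements, which are collected in Theorem 3.9. Section 4 discusses limitations. Two proofs are deferred to the appendices.

## 2 Holographic Phase Retrieval and Filtered Deconvolution

### 2.1 The Reference Design Problem

Write $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\widehat f(\xi)=\mathcal Ff(\xi)=\int f\,\overline{e_\xi}$. The $L^2$ norm is $\|\cdot\|$, and $\|f\|_s^2=\int|\xi|^{2s}|\widehat f(\xi)|^2d\xi$. The reference and specimen occupy the adjacent windows
$$
Q_0=[0,1]^2,\qquad Q=[0,1]\times[1,2].
$$

**Definition 2.1.** A *reference* is a measurable function $R:\mathbb R^2\to\mathbb C$ that vanishes outside $Q_0$ and satisfies $|R|\le1$. It is a *cut-out* if it takes only the values $0$ and $1$. For $s,L>0$, the *specimen class* is
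$$
\mathcal X=\{X:\mathbb R^2\to\mathbb C\;:\;X=0\text{ outside }Q,\ |X|\le1,\ \|X\|_s\le L\}.
$$

The detected photons form a Poisson point process on $\mathbb R^2$ with intensity $NY$. Let $\widetilde Y$ be its counting measure divided by $N$.

Here $N$ is the number of incident photons per unit area, the quantity that governs radiation damage. The analysis in [6] instead fixes the expected number of detected photons, $N_p=N(\|X\|^2+\|R\|^2)$. For the block, $N\le N_p\le 2N$.

**Definition 2.2.** The *minimax error* of a reference is
$$
\mathcal E_N(R)=\inf_{\widetilde X}\ \sup_{X\in\mathcal X}\ \mathbb E\|\widetilde X-X\|^2 ,
$$
where $\widetilde X$ ranges over all estimators based on $\widetilde Y$.

The design problem is to minimize $\mathcal E_N(R)$. Its solution will be expressed through
$$
n=\left(\frac{(s+1)(s+2)}{\pi s}L^2N\right)^{1/(2s+2)},\qquad
\mathcal E_N^*=\frac{\pi s}{s+2}\,\frac{n^2}{N}=(s+1)L^2n^{-2s}. \tag{2.1}
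$$
The number $n$ is the attainable resolution, and $\mathcal E_N^*$ is the expression in Section 1.3.

All limits are taken as $N\to\infty$, uniformly over $X\in\mathcal X$. Constants $c,C>0$ may depend on $s$, $L$ and fixed auxiliary functions.

### 2.2 Filtered Deconvolution

Expanding the square gives
$$
Y-|\widehat R|^2=\overline{\widehat R}\,\widehat X+\widehat Z,\qquad
Z(t)=\int (X+R)(t+y)\,\overline{X(y)}\,dy. \tag{2.2}
$$
The function $Z$ vanishes for $t_2>1$, and $\|Z\|_{L^1}\le2$. So the autocorrelation is linear in $X$ on the half-plane $t_2>1$, as in [2, 6]. We deconvolve there and then apply Pinsker's filter
$$
\widehat K_\nu(\xi)=\bigl(1-|\xi/\nu|^s\bigr)_+ .
$$
By Plancherel's theorem, convolution with $K_\nu$ is a contraction on $L^2$, and
$$
\|X-K_\nu*X\|\le L\nu^{-s},\qquad \|K_\nu\|^2=\frac{\pi s^2\nu^2}{(s+1)(s+2)}. \tag{2.3}
$$

**Algorithm 2.3 (Filtered Deconvolution).** Fix a cutoff $\nu\ge2$ and one or two pairs $(m_j,\chi_j)$, each consisting of a Fourier multiplier and a real window supported in $Q$.

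1. Form $T_j(\xi)=m_j(\xi)\,K_\nu*(\chi_je_\xi)\in L^2$, and let $T=\sum_jT_j$.
2. Return $\widetilde X=\int T\,d\widetilde Y-\int T\,|\widehat R|^2d\xi$.

In all our cases $\|T_j(\xi)\|$ is bounded, and either $\chi_j$ is smooth or $m_j$ has compact support. By (2.2),
$$
\mathbb E\widetilde X=K_\nu*X',\qquad
X'=\sum_j\chi_j\,\mathcal F^{-1}\bigl[m_j(\overline{\widehat R}\,\widehat X+\widehat Z)\bigr], \tag{2.4}
$$
where the inverse transform is taken in the sense of distributions.

### 2.3 Special Cases

Put $z_k=e^{2\pi i\xi_k}$. Multiplying $\widehat f$ by $z_k$ moves the support of $f$ one unit in the negative $x_k$ direction.

#### 2.3.1 Block Reference

The block reference is $R_b=\mathbf 1_{Q_0}$. For an integer $M\ge1$, let
$$
p_M(z)=\sum_{l=0}^{M-1}\Bigl(1-\frac lM\Bigr)z^l,\qquad
q_M(z)=(1-z)\,p_M(z)=1-\frac1M\sum_{l=1}^Mz^l .
$$
We use a single multiplier,
$$
m=\prod_{k=1}^2(-2\pi i\xi_k)\,p_M(z_k),\qquad\text{so that}\qquad m\,\overline{\widehat R_b}=q_M(z_1)\,q_M(z_2). \tag{2.5}
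$$
The window is
$$
\chi(x)=\chi_0(x_1)\chi_0(x_2-1), \tag{2.6}
$$
where $\chi_0\in C_c^\infty(0,1)$ equals $1$ on $[\nu^{-2},1-\nu^{-2}]$ and is monotone on either side.

For $M=1$, the multiplier is the mixed derivative of [1, 2], whose discrete form is Referenced Deconvolution. For $M>1$, it also reads the measured autocorrelation at lags where the true one vanishes. These lags contain only noise, but that noise is correlated with the noise at the useful lags.

#### 2.3.2 Grating Reference

A sharp edge has a transform that decays like $1/|u|$. We need a transmission profile whose transform decays more slowly and has no real zeros.

**Lemma 2.4.** For each $\gamma\in(0,1)$ there is a function $a:\mathbb R\to[0,1]$, vanishing outside $[0,\frac12]$, such that for all real $u$ and all integers $l\ge0$,
$$
c\,(1+|u|)^{-(1+\gamma)/2}\le|\widehat a(u)|\le C(1+|u|)^{-(1+\gamma)/2},\qquad
|\widehat a^{(l)}(u)|\le C_l\,|\widehat a(u)| .
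$$

Such a profile is built from a chirp in Appendix A. The *grating reference* is
$$
R_g(x)=a(x_1)\mathbf 1_{[0,1]}(x_2).
$$
It does not depend on $N$ or $L$. We use the window (2.6) and, with $B=n\log n$, the multiplier
$$
m=\frac{\mathbf 1_{|\xi_1|\le B}}{\overline{\widehat a(\xi_1)}}\,(-2\pi i\xi_2)\,p_M(z_2),\qquad\text{so that}\qquad
m\,\overline{\widehat R_g}=\mathbf 1_{|\xi_1|\le B}\;q_M(z_2). \tag{2.7}
$$

#### 2.3.3 Two-Strip Reference

Still rougher specimens call for a reference that is chirped in both directions. A wide chirped strip scatters enough light, but division by its transform lets $Z$ leak into the nearest part of the specimen. A narrow strip avoids this leakage, but is too dim. We therefore use one of each.

Let $0<s\le1$, take $a$ from Lemma 2.4 with $\gamma=s/160$, and set
$$
\delta=\max(n^{-2s},n^{-1}),\quad \rho=\delta^{-1/40},\quad
w_1=\delta\rho^{6},\quad w_2=\delta\rho^{-2},\quad B=n\rho^2 .
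$$
These choices give
$$
\rho\ge n^{s/40}\ge B^{2\gamma},\qquad B^{-1}\le w_2\le w_1\le1. \tag{2.8}
$$
The *two-strip reference* is $R_t=R_1+R_2$, where
$$
R_1(x)=a(x_1)\,a(x_2/w_1),\qquad R_2(x)=a(x_1-\tfrac12)\,a(x_2/w_2).
$$
It takes values in $[0,1]$ almost everywhere.

Write $r_j=\overline{\widehat R_j}$ and $j'=3-j$. Let $\Lambda(\xi)=\Lambda_0(\xi/B)$, where $\Lambda_0:\mathbb R^2\to[0,1]$ is smooth, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. For $j=1,2$ we use
$$
m_j=\Lambda\,\frac{r_j-r_{j'}}{r_j^2},\qquad\text{so that}\qquad
m_j\overline{\widehat R_t}=\Lambda\Bigl(1-\frac{r_{j'}^2}{r_j^2}\Bigr). \tag{2.9}
$$
The strips have the same profile in $x_1$ and are offset by one half. Hence
$$
r_{j'}^2/r_j^2=z_1^{\pm1}\,v_j(\xi_2) \tag{2.10}
$$
for a function $v_j$ of $\xi_2$ alone. The unwanted term in (2.9) is thus displaced by a full window width.

Finally, let $Q'$ be the set of points of $Q$ at distance at least $\rho w_2$ from $\partial Q$. The windows are
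$$
\chi_1=\mathbf 1_{Q'\cap\{x_2\ge1+\rho w_1\}},\qquad \chi_2=\mathbf 1_{Q'}-\chi_1 .
$$
In particular, $\|\chi_2\|^2\le\rho w_1=\rho^{-33}$.

## 3 Error Analysis and Comparison

### 3.1 Expected Error Formula

The function $S_R(\xi)=\|T(\xi)\|^2$ is the continuous counterpart of the reference scaling factor of [6]. The variance formula for Poisson integrals gives
$$
\mathbb E\|\widetilde X-X\|^2=\|K_\nu*X'-X\|^2+\frac1N\int S_R\,Y . \tag{3.1}
$$
For a single pair,
$$
S_j:=\|T_j\|^2=|m_j|^2\sigma_j,\qquad \sigma_j(\xi)=\int|\widehat K_\nu(u)|^2\,|\widehat\chi_j(u-\xi)|^2\,du,
$$
and therefore
$$
\sigma_j\le\|\chi_j\|^2,\qquad \int\sigma_j=\|K_\nu\|^2\|\chi_j\|^2. \tag{3.2}
$$
We separate the noise due to the reference from that due to the specimen by setting
$$
V_R=\sum_j\Bigl(\int S_j|\widehat R|^2\Bigr)^{1/2},\qquad
V_X=\sum_j\Bigl(\int S_j|\widehat X|^2\Bigr)^{1/2}.
$$

**Lemma 3.1.** Algorithm 2.3 satisfies
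$$
\mathbb E\|\widetilde X-X\|^2\le\bigl(L\nu^{-s}+\|X'-X\|\bigr)^2+\frac{(V_R+V_X)^2}{N}. \tag{3.3}
$$
In particular, its worst-case error is at most $(1+o(1))\mathcal E_N^*$ if $\nu=n$ and
$$
\|X'-X\|=o(n^{-s}),\qquad V_R\le(1+o(1))\|K_n\|,\qquad V_X=o(n). \tag{3.4}
$$

**Proof.** Apply (2.3) to the first term of (3.1) and Minkowski's inequality to the second. For the last claim, (2.1) and (2.3) give
$$
L^2n^{-2s}+\frac{\|K_n\|^2}{N}=\frac{\pi s+\pi s^2}{(s+1)(s+2)}\,\frac{n^2}{N}=\mathcal E_N^*. \qquad\square
$$

Our windows omit a thin layer along $\partial Q$. The next lemma bounds the cost.

**Lemma 3.2.** For $X\in\mathcal X$, the integral of $|X|^2$ over the points within distance $d$ of $\partial Q$ is at most $C\min(d,d^{2s})$.

**Proof.** The bound $4d$ follows from $|X|\le1$. For the other bound, let $h$ be the outward normal of length $d$ to one side of $Q$, and let $l=\lceil s\rceil$. On the layer along that side, the finite difference $\Delta_h^lX$ equals $\pm X$ almost everywhere, because its other terms are evaluated outside $Q$. Moreover,
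$$
\|\Delta_h^lX\|^2=\int|e^{2\pi ih\cdot\xi}-1|^{2l}|\widehat X|^2\le Cd^{2s}L^2. \qquad\square
$$

Before turning to the special cases, we record a lower bound that holds for all references, including those that depend on $N$.

**Theorem 3.3.** For every $s>0$, $\ \inf_R\mathcal E_N(R)\ge(1-o(1))\,\mathcal E_N^*$.

The proof is in Appendix B.

### 3.2 Special Cases

#### 3.2.1 Block Reference

**Theorem 3.4.** If $s>1$, then $\mathcal E_N(R_b)\le(1+o(1))\mathcal E_N^*$. If $s\le1$, then $\mathcal E_N(R_b)\le CN^{-s/2}$.

**Proof.** We drop the index $j$.

*Bias.* By (2.5), $\mathcal F^{-1}[m\widehat Z]$ is a combination of derivatives of translates of $Z$, all supported in $\{x_2\le1\}$. Also, $\mathcal F^{-1}[m\overline{\widehat R_b}\widehat X]$ is $X$ plus multiples of its translates by nonzero integer vectors. Hence $X'=\chi X$, and Lemma 3.2 gives $\|X'-X\|\le C\nu^{-2s}$.

*Reference noise.* Since $\chi$ is real,
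$$
V_R^2=\int|\widehat K_\nu(u)|^2\int\bigl|q_M(z_1)q_M(z_2)\,\widehat{\chi e_u}(\xi)\bigr|^2d\xi\,du .
$$
The integer translates of $\chi e_u$ have disjoint supports, and the squares of the coefficients of $q_M$ sum to $1+1/M$. Therefore
$$
V_R=(1+1/M)\,\|K_\nu\|\,\|\chi\|. \tag{3.5}
$$

*Specimen noise.* We have $\sigma(\xi)\le\tau(\xi_1)\tau(\xi_2)$, where
$$
\tau(v)=\int_{-\nu}^{\nu}|\widehat\chi_0(u-v)|^2du\le1 .
$$
The total variation of $\chi_0$ is $2$, so $|\widehat\chi_0(u)|\le1/(\pi|u|)$. Thus $\tau(v)\le\nu/v^2$ when $|v|\ge2\nu$, and for all $v$,
$$
v^2\tau(v)\le\min(|v|,2\nu)^2. \tag{3.6}
$$
Put $t=\min(s,2)$. Since $|p_M|\le M$ on the unit circle,
$$
S(\xi)\le CM^4\min(|\xi|,2\nu)^4\le CM^4\nu^{4-2t}|\xi|^{2t}.
$$
As $\|X\|_t^2\le 1+L^2$, it follows that $V_X\le CM^2\nu^{2-t}$.

For $s>1$, take $\nu=n$ and $M=\lceil\log n\rceil$. Then (3.4) holds. For $s\le1$, take $M=1$ and $\nu=N^{1/4}$. Then (3.3) is at most $C(\nu^{-2s}+\nu^{4-2s}/N)=2CN^{-s/2}$. $\square$

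When $s>1$, the term $V_X$ is negligible. By (3.5), the usual choice $M=1$ then has variance $(4+o(1))\|K_\nu\|^2/N$. With the same filter, it needs four times the dose to match the modified formula.

#### 3.2.2 Grating Reference

**Theorem 3.5.** If $s>(1+\gamma)/2$, then $\mathcal E_N(R_g)\le(1+o(1))\mathcal E_N^*$.

**Proof.** Take $\nu=n$ and $M=\lceil\log n\rceil$. A bounded multiplier in $\xi_1$ does not enlarge supports in the $x_2$ direction. So (2.7) gives $X'=\chi\,\mathcal F^{-1}[\mathbf 1_{|\xi_1|\le B}\widehat X]$, and
$$
\|X'-X\|\le LB^{-s}+Cn^{-2s}=o(n^{-s}).
$$
The calculation leading to (3.5) gives $V_R^2\le(1+1/M)\|K_n\|^2$. By (3.6) and Lemma 2.4,
$$
S(\xi)\le CM^2\min(1+|\xi|,2B)^{3+\gamma}.
$$
Hence $V_X^2\le CM^2B^{\max(3+\gamma-2s,\,0)}=o(n^2)$, and (3.4) holds. $\square$

#### 3.2.3 Two-Strip Reference

**Theorem 3.6.** If $0<s\le1$, then $\mathcal E_N(R_t)\le(1+o(1))\mathcal E_N^*$. The same bound holds for a cut-out depending on $N$, $s$ and $L$.

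**Proof.** Take $\nu=n$. We verify (3.4).

*Bias.* By (2.9) and (2.10),
$$
\mathcal F^{-1}\bigl[m_j(\overline{\widehat R_t}\widehat X+\widehat Z)\bigr]
=\mathcal F^{-1}[\Lambda\widehat X]-G_j*X(\cdot\pm(1,0))+H_j*Z_j, \tag{3.7}
$$
where $\widehat G_j=\Lambda v_j$, $\widehat H_j=\Lambda/r_j^2$, and
$$
Z_j(t)=\int Z(t+y)\,(R_j-R_{j'})(y)\,dy .
$$
Both strips lie in $\{y_2\ge0\}$. Hence $Z_j$ vanishes for $t_2>1$. Also $\|Z_j\|_{L^1}\le2$.

Lemma 2.4 and (2.8) give, for every $l$,
$$
\|\partial_{\xi_1}^l\widehat G_j\|_{L^1}\le C_ln^CB^{-l},\qquad
\|\partial_{\xi_2}^l\widehat H_j\|_{L^1}\le C_ln^Cw_j^{\,l},
$$
with the exponent $C$ independent of $l$. Integration by parts yields
$$
|G_j(t)|\le C_ln^C(B|t_1|)^{-l},\qquad |H_j(t)|\le C_ln^C(w_j/|t_2|)^{l}.
$$
At a point where $\chi_j\ne0$, the first convolution in (3.7) involves only $|t_1|\ge\rho w_2\ge\rho/B$. The second involves only $t_2\ge\rho w_j$. Both are therefore at most $C_ln^C\rho^{-l}$, which is $O(n^{-2})$ for a sufficiently large fixed $l$. Thus
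$$
\|X'-X\|\le LB^{-s}+\|X\mathbf 1_{Q\setminus Q'}\|+O(n^{-2}).
$$
The layer $Q\setminus Q'$ has width $d=\delta/\rho$. If $s\le\frac12$, then $d=o(n^{-2s})$. If $s\ge\frac12$, then $d^{2s}=o(n^{-2s})$. In both cases Lemma 3.2 gives $\|X'-X\|=o(n^{-s})$.

*Reference noise.* By Lemma 2.4, $|r_1/r_2|$ is comparable to
$$
\frac{w_1}{w_2}\left(\frac{1+w_2|\xi_2|}{1+w_1|\xi_2|}\right)^{(1+\gamma)/2}.
$$
Since $w_1/w_2=\rho^8$, this gives
$$
c\rho^3\le|r_1/r_2|\le C\rho^8. \tag{3.8}
$$
Consequently $|m_1\widehat R_t|\le1+C\rho^{-6}$ and $|m_2\widehat R_t|\le C\rho^{16}$. By (3.2) and $\|\chi_2\|\le\rho^{-33/2}$,
$$
V_R\le(1+C\rho^{-1/2})\,\|K_n\|.
$$

*Specimen noise.* By (3.8), $|m_1|\le C\Lambda/|r_1|$ and $|m_2|\le C\rho^{16}\Lambda/|r_1|$. So (3.2) gives $S_j\le C\Lambda^2/|r_1|^2$ for both $j$.

Put $k=1+|\xi|$, which is at most $3B$ on the support of $\Lambda$. There, Lemma 2.4 and $B^{2\gamma}\le\rho$ imply
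$$
\frac{k^{-2s}}{|r_1|^2}\le C\rho\left(\frac{k^{1-2s}}{w_1^2}+\frac{k^{2-2s}}{w_1}\right).
$$
Since $n\delta=\max(n^{1-2s},1)$, we have
$$
k^{1-2s}\le C\rho^2n\delta\le C\rho^2n^2\delta^2,\qquad k^{2-2s}\le C\rho^4n^2\delta .
$$
Substituting $w_1=\delta\rho^6$ gives $S_j\le C(n^2/\rho)\,k^{2s}$. Hence $V_X^2\le Cn^2/\rho=o(n^2)$, which completes the verification of (3.4).

*Passage to a cut-out.* We use halftoning. Divide $Q_0$ into squares of side $h$. In each square, open a hole whose area equals the integral of $R_t$ over that square. The resulting cut-out $R^h$ satisfies $|\widehat{R^h}(\xi)-\widehat R_t(\xi)|\le Ch|\xi|$.

Apply the same estimator to data generated with $R^h$. The function $T$ is bounded and vanishes for $|\xi|>2B$. So for fixed $N$, the mean and variance of the estimator converge to their previous values as $h\to0$, uniformly over $\mathcal X$. It suffices to choose $h=h(N)$ small enough. $\square$

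### 3.3 Reference Design Optimality

We now show that simple apertures fail on rough specimens regardless of the algorithm. The mechanism is a familiar instability of phase retrieval: the sign of an isolated spectral component is hard to detect [14, 15]. A reference helps only if it sends photons to the location of that component.

**Theorem 3.7.** Let $\ell=\lceil\log N\rceil$ and $|\zeta|\ge N^{1/4}$, and put $D=\{\zeta,-\zeta\}+[-\ell,\ell]^2$. If $N\int_D|\widehat R|^2\le1$ and $N\ge N_0(s,L)$, then
$$
\mathcal E_N(R)\ge c\,|\zeta|^{-2s}.
$$

**Proof.** Let $\psi_0$ be the density of a sum of $\ell$ independent variables, each uniform on $[0,1/\ell]$. It is supported in $[0,1]$ and satisfies
$$
\psi_0\le\ell,\qquad \|\psi_0\|\ge1,\qquad |\widehat\psi_0(u)|\le\bigl(\ell/(\pi|u|)\bigr)^\ell .
$$
In particular, $\int_{|u|>\ell}|u|^{2s}|\widehat\psi_0|^2\le1/N$ for large $N$. Set $\psi(x)=\psi_0(x_1)\psi_0(x_2-1)/\|\psi_0\|^2$. Then
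$$
\|\psi\|=1,\qquad 0\le\psi\le\ell^2,\qquad \|\psi\|_s\le C\ell^s,\qquad
\int_{\mathbb R^2\setminus[-\ell,\ell]^2}|\widehat\psi|^2\le\frac2N .
$$

Let $\varepsilon=c|\zeta|^{-s}$ and $U(x)=\varepsilon\psi(x)\cos(2\pi\zeta\cdot x)$. For small $c$ and large $N$, the nonnegative specimens $X_\pm=\varepsilon\psi\pm U$ belong to $\mathcal X$. Also $\varepsilon\le1$ and $\|U\|\ge\varepsilon/3$.

Let $Y_\pm$ be their diffraction patterns. Since $\bigl||A+A'|-|A-A'|\bigr|\le2\min(|A|,|A'|)$ for complex $A,A'$,
$$
N\int\bigl(\sqrt{Y_+}-\sqrt{Y_-}\bigr)^2
\le4N\int_D|\widehat R+\varepsilon\widehat\psi|^2+4N\int_{D^c}|\widehat U|^2\le32 .
$$
The Hellinger affinity of the two Poisson laws $P_\pm$ is $\exp\bigl(-\frac N2\int(\sqrt{Y_+}-\sqrt{Y_-})^2\bigr)\ge e^{-16}$. By Cauchy–Schwarz, $\int\min(dP_+,dP_-)\ge e^{-32}/2$.

Every estimate satisfies $\|\widetilde X-X_+\|^2+\|\widetilde X-X_-\|^2\ge2\|U\|^2$. Integrating against $\min(dP_+,dP_-)$ shows that one of the two errors is at least $c\varepsilon^2$. $\square$

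**Corollary 3.8.** Let $R$ be a cut-out, possibly depending on $N$, and let $N$ be large.

1. If the opening is polygonal with at most $E$ edges, then $\mathcal E_N(R)\ge c\,(E^4N\log^2N)^{-s/2}$.
2. If its perimeter is at most $P$, where $P\ge1$, then $\mathcal E_N(R)\ge c\,(PN\log^2N)^{-2s/3}$.

**Proof.** Since $|\widehat R|$ is even, it suffices to control one of the two squares in $D$.

For the first claim, let $t_e$ be the unit tangents of the edges. The divergence theorem gives
$$
|\widehat R(\xi)|\le \frac{C}{|\xi|}\sum_e\frac1{|\xi\cdot t_e|}.
$$
Choose a unit vector $\omega$ with $|\omega\cdot t_e|\ge\sin(\pi/(2E))\ge1/E$ for all $e$. If $\zeta=k\omega$ and $k\ge4E\ell$, then $|\widehat R|\le CE^2/k^2$ on $D$. Theorem 3.7 applies with $k=C'E(N\ell^2)^{1/4}$, for a large constant $C'$.

For the second claim, $\|R(\cdot+h)-R\|^2\le P|h|$. Averaging over $|h|\le1/k$ and using Plancherel's theorem gives $\int_{|\xi|\ge k}|\widehat R|^2\le CP/k$. Take $k=C'(PN\ell^2)^{1/3}$. The annulus $k\le|\xi|\le2k$ contains at least $ck^2/\ell^2$ disjoint squares of side $2\ell$. On one of them the integral of $|\widehat R|^2$ is at most $CP\ell^2/k^3\le1/(2N)$, so Theorem 3.7 applies. $\square$

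The first claim covers the block, together with rectangular pinholes and slits of any size. The second covers discs and annuli. Since $\mathcal E_N^*$ has order $N^{-s/(s+1)}$, Theorems 3.3–3.6 and Corollary 3.8 combine to give our main result.

**Theorem 3.9.** Fix $s,L>0$.

1. The optimal error is $\inf_R\mathcal E_N(R)=(1+o(1))\mathcal E_N^*$. This remains true when $R$ is restricted to cut-outs.
2. The block reference satisfies
$$
\begin{aligned}
&\mathcal E_N(R_b)=(1+o(1))\,\mathcal E_N^* &&\text{if } s>1,\\
&\mathcal E_N(R_b)=O(\mathcal E_N^*) &&\text{if } s=1,\\
&c\,(N\log^2N)^{-s/2}\le\mathcal E_N(R_b)\le CN^{-s/2} &&\text{if } s<1 .
\end{aligned}
$$
3. If $s>\frac12$, a grating reference independent of $N$ and $L$ has error $(1+o(1))\mathcal E_N^*$.
4. The ratio $\mathcal E_N(R)/\mathcal E_N^*$ is at least a positive power of $N$ for polygonal cut-outs with boundedly many edges when $s<1$, and for cut-outs of bounded perimeter when $s<\frac12$.

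## 4 Discussion

The preference for the block reference found in [6] holds in a strong form above a precise threshold. For $s>1$, no other reference and no nonlinear algorithm improves the leading term of its worst-case error. For $s<1$, the block scatters too little light to high angles. The threshold is physically relevant. An intensity decaying like $|\xi|^{-4}$, as in Porod's law, lies exactly at $s=1$, while an image with jump edges has finite $\|X\|_s$ only for $s<\frac12$.

Our results are asymptotic, and we have not tested the designs numerically. The model assumes an ideal detector with no beamstop or background. The modified block formula uses lags of size up to order $M$, and so needs correspondingly fine detector sampling. The two-strip reference has very fine features and slowly decaying error terms, so it should be regarded as an existence result.

Three questions remain open: the exact constant for the block at $s=1$, the logarithmic factor for $s<1$, and whether a reference independent of the dose can be optimal for $s\le\frac12$.

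## A Proof of Lemma 2.4

Let $\beta=1/\gamma-1$ and $g(x)=\cos(2\pi x^{-\beta})\mathbf 1_{(0,1]}(x)$. For large $u>0$, substitute $x=u^{-\gamma}t$ and put $\lambda=2\pi u^{1-\gamma}$. Then
$$
\widehat g(u)=\frac{u^{-\gamma}}2\sum_\pm\int_0^{u^\gamma}e^{-i\lambda(t\pm t^{-\beta})}\,dt .
$$
Both phases have monotone derivatives. The only critical point is the nondegenerate minimum $t_0=\beta^\gamma$ of $t+t^{-\beta}$.

Van der Corput's lemma [16, Ch. VIII] bounds such an integral by $O(1/\lambda)$ on any interval where the derivative of the phase is monotone and bounded away from zero. This handles everything except the integral with the plus sign over $[t_0/2,2t_0]$. Stationary phase on that interval gives
$$
\widehat g(u)=(A+o(1))\,u^{-(1+\gamma)/2}\,e^{-iA'u^{1-\gamma}},\qquad A\ne0,\quad A'>0. \tag{A.1}
$$

Next let $f(x)=e^{-x}\mathbf 1_{[0,1]}(x)$. Its transform
$$
\widehat f(u)=\frac{1-e^{-1-2\pi iu}}{1+2\pi iu}
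$$
has no real zeros, has a bounded continuous argument, and is $O(1/|u|)$.

The ratio $\widehat g/\widehat f$ is real analytic, and by (A.1) its imaginary part is not identically zero. It therefore takes only countably many real values. Choose $\kappa\in(0,1/e)$ such that $-1/\kappa$ is not one of them.

Then $a_0=(f+\kappa g)/2$ takes values in $[0,1]$, and $\widehat a_0$ has no real zeros. By (A.1), continuity and conjugate symmetry, $|\widehat a_0(u)|$ is comparable to $(1+|u|)^{-(1+\gamma)/2}$ on all of $\mathbb R$. Put $a(x)=a_0(2x)$.

For the derivatives, take $\phi\in C_c^\infty$ equal to $1$ on $[0,\frac12]$. Then $\widehat a^{(l)}=\widehat a*\widehat\phi^{(l)}$. The two-sided bound implies $|\widehat a(u-v)|\le C(1+|v|)\,|\widehat a(u)|$. Since $\widehat\phi^{(l)}$ decays rapidly, the derivative bounds follow. $\square$

## B Proof of Theorem 3.3

We combine a version of Pinsker's prior [13] with the Fisher information identity of [9], using the van Trees inequality in the following form.

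**Theorem B.1 (van Trees; see [17]).** Let a real parameter $\theta$ have a compactly supported $C^1$ prior density with Fisher information $I_0$. Suppose the likelihood is $C^1$ in $\theta$, and its score has mean zero and variance $I(\theta)$. Then, for every $C^1$ function $\phi$ and every estimator $\widetilde\phi$,
$$
\mathbb E\bigl(\widetilde\phi-\phi(\theta)\bigr)^2\ge\frac{(\mathbb E\,\phi'(\theta))^2}{\mathbb E\,I(\theta)+I_0}.
$$

**The prior.** Fix $\varepsilon\in(0,\frac12)$. Constants below may depend on $\varepsilon$, but not on $R$.

Choose a smooth function $W$, compactly supported inside $Q$, with $0\le W\le1$ and $\int W\ge1-\varepsilon$. By smoothly truncating a Gaussian, choose an even, compactly supported $C^1$ density with variance $1$ and Fisher information at most $1+\varepsilon$. Let $\eta_j,\eta_j'$ be independent variables with this density. For $j\in J=\{j\in\mathbb Z^2:\varepsilon n\le|j|<n\}$, set
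$$
\mu_j=\frac{1-\varepsilon}{N}\Bigl(\frac{n^s}{|j|^s}-1\Bigr),\qquad
\theta_j=\sqrt{\frac{\mu_j}2}\,(\eta_j+i\eta_j'),\qquad
X_\theta=W\sum_{j\in J}\theta_je_j .
$$
We always have $|\theta_j|^2\le C/N$. Hence $\|X_\theta\|\le C_0n^{-s}$ for a constant $C_0$.

**The Bayes error.** The likelihood of photon positions $\xi^{(1)},\dots,\xi^{(p)}$ is proportional to $e^{-N\int Y}\prod_lY(\xi^{(l)})$, which is smooth in $\theta$. For any real coordinate of $\theta$, the score is
$$
\sum_l\frac{\partial Y}{Y}(\xi^{(l)})-N\int\partial Y .
$$
Since $\partial Y=0$ wherever $Y=0$, the score has mean zero and variance $N\int_{Y>0}(\partial Y)^2/Y$.

Put $F=\widehat X_\theta+\widehat R$. The derivatives of $Y=|F|^2$ with respect to $\operatorname{Re}\theta_j$ and $\operatorname{Im}\theta_j$ are
$$
2\operatorname{Re}\bigl(\overline F\,\widehat{We_j}\bigr)\qquad\text{and}\qquad-2\operatorname{Im}\bigl(\overline F\,\widehat{We_j}\bigr).
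$$
The two Fisher informations therefore sum to at most $4N\|W\|^2\le4N$, for every reference. The two prior informations sum to at most $4(1+\varepsilon)/\mu_j$.

Apply Theorem B.1 to the real and imaginary parts of $\int_QX_\theta\overline{e_j}$, varying the corresponding part of $\theta_j$ and holding all other coordinates fixed. In each case $\phi'=\int W$. Average over the other coordinates using Jensen's inequality, and add the two bounds using $1/A+1/A'\ge4/(A+A')$. For any estimator, this gives
$$
\mathbb E\Bigl|\int_Q(\widetilde X-X_\theta)\overline{e_j}\Bigr|^2
\ge\frac{(1-\varepsilon)^2}{N+(1+\varepsilon)/\mu_j}
\ge\frac{(1-\varepsilon)^3}{1+\varepsilon}\cdot\frac{1-|j/n|^s}{N}.
$$
Bessel's inequality and a Riemann sum now yield
$$
\mathbb E\|\widetilde X-X_\theta\|^2\ge\frac{(1-\varepsilon)^3}{1+\varepsilon}\Bigl(\frac{\pi s}{s+2}-\pi\varepsilon^2-o(1)\Bigr)\frac{n^2}N. \tag{B.1}
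$$

**The prior concentrates on $\mathcal X$.** Write $\|X_\theta\|_s^2=\sum_{j,k}\Gamma_{jk}\theta_j\overline{\theta_k}$, where
$$
\Gamma_{jk}=\int|\xi|^{2s}\,\widehat W(\xi-j)\,\overline{\widehat W(\xi-k)}\,d\xi .
$$
Because $\widehat W$ decays rapidly, uniformly over $j,k\in J$,
$$
\Gamma_{jj}\le(1+o(1))|j|^{2s},\qquad |\Gamma_{jk}|\le Cn^{2s}(1+|j-k|)^{-2}.
$$
By the definition of $n$,
$$
\mathbb E\|X_\theta\|_s^2\le(1-\varepsilon+o(1))\frac{n^{2s+2}}N\int_{|u|\le1}\bigl(|u|^s-|u|^{2s}\bigr)du=(1-\varepsilon+o(1))L^2 .
$$
Independence gives
$$
\operatorname{Var}\|X_\theta\|_s^2\le C\sum_{j,k}|\Gamma_{jk}|^2\mu_j\mu_k\le \frac{Cn^{4s+2}}{N^2}=O(n^{-2}).
$$
By Chebyshev's inequality, $\|X_\theta\|_s\le L$ with probability $1-o(1)$.

For the amplitude constraint, Hoeffding's inequality gives, at each point $x$,
$$
\mathbb P\Bigl(\Bigl|\sum_j\theta_je_j(x)\Bigr|>\tfrac12\Bigr)\le4\exp(-cn^{2s}).
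$$
The gradient of this sum is at most $Cn^3$. A union bound over a grid of spacing $n^{-4}$ shows that $\sup|X_\theta|\le1$ with probability $1-o(1)$. Thus $\mathbb P(X_\theta\notin\mathcal X)=o(1)$.

**Conclusion.** Given any estimator, project it onto the $L^2$ ball of radius $C_0n^{-s}$. This does not increase its distance to $X_\theta$, and it makes that distance at most $2C_0n^{-s}$. The Bayes error of the projected estimator is therefore at most
$$
\sup_{X\in\mathcal X}\mathbb E\|\widetilde X-X\|^2+o(n^{-2s}).
$$
Compare this with (B.1), let $N\to\infty$, and then let $\varepsilon\to0$. All estimates are uniform in $R$, so the theorem follows. $\square$

## References

[1] S. G. Podorov, K. M. Pavlov and D. M. Paganin. A non-iterative reconstruction method for direct and unambiguous coherent diffractive imaging. *Opt. Express* 15 (2007).

[2] M. Guizar-Sicairos and J. R. Fienup. Holography with extended reference by autocorrelation linear differential operation. *Opt. Express* 15 (2007).

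[3] S. Marchesini et al. Massively parallel X-ray holography. *Nature Photonics* 2 (2008).

[4] J. Geilhufe et al. Monolithic focused reference beam X-ray holography. *Nature Communications* 5 (2014).

[5] A. V. Martin et al. X-ray holography with a customizable reference. *Nature Communications* 5 (2014).

[6] D. A. Barmherzig, J. Sun, P.-N. Li, T. J. Lane and E. J. Candès. Holographic phase retrieval and reference design. arXiv:1901.06453.

[7] D. A. Barmherzig, J. Sun, P.-N. Li, T. J. Lane and E. J. Candès. Dual-reference design for holographic coherent diffraction imaging. arXiv:1902.02492.

[8] D. A. Barmherzig and J. Sun. Towards practical holographic coherent diffraction imaging via maximum likelihood estimation. arXiv:2105.11512.

[9] D. J. Brady, T. J. Schulz and C. Wang. Multiscale phase retrieval. arXiv:2012.04891.

[10] D. Bouchet, J. Dong, D. Maestre and T. Juffmann. Fundamental bounds on the precision of classical phase microscopes. arXiv:2011.04799.

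[11] G. Huang, S. Li and D. Needell. Stable phase retrieval: optimal rates in Poisson and heavy-tailed models. arXiv:2510.00551.

[12] G. Ajjanagadde, C. Thrampoulidis, A. Yedidia and G. Wornell. Near-optimal coded apertures for imaging via Nazarov's theorem. arXiv:1810.12871.

[13] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16 (1980).

[14] R. Alaifari, I. Daubechies, P. Grohs and R. Yin. Stable phase retrieval in infinite dimensions. *Found. Comput. Math.* 19 (2019).

[15] A. H. Barnett, C. L. Epstein, L. F. Greengard and J. F. Magland. Geometry of the phase retrieval problem. *Inverse Problems* 36 (2020).

[16] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[17] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995).
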